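# Gambling Efficiently at Even Money Is PSPACE-Complete at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler has one dollar, a fair coin on which to bet at even money, and a distribution of wealth that he would like to take home. Any nonnegative distribution with mean one is within his reach. How little can he put on the table along the way? Cuff, Cover, Kumar and Zhao introduced this measure of efficiency, the expected total stake, and minimized it for two-point targets in a casino offering all fair odds. We show that at even money, for finitely supported rational distributions written in binary, finding the minimum to a prescribed number of bits is PSPACE-complete. The problem is hard even from one dollar to a target on $[0,3]$. For a constant initial wealth and a target on $[0,\ell]$, additive error $\varepsilon$ can be achieved in time polynomial in the input size and $\ell/\varepsilon$, so the difficulty lies in the precision.

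We then give the house an edge. In a fair casino, comparing two Lorenz curves decides whether a target can be reached. At even money with any fixed rational winning probability in $(0,1/2)$, we show that this decision is PSPACE-hard. So is maximizing an expected nondecreasing step utility to high precision, although for a single step bold play is optimal.

## I. Introduction

What is the cheapest way to gamble from one distribution to another? Cuff, Cover, Kumar and Zhao [1] show that the Lorenz curve decides which exchanges of distributions a fair casino permits. They then charge the gambler for the *volume* of his bets, the expected total amount staked. They compare two systems in a casino with even-money bets, solve the two-point problem in a casino with all fair odds, and raise the problem of the most efficient system for a general target.

At even money the two-point problem also has a closed form. Results of Házy and Páles [2] and Boros [3] on approximately midconvex functions, read in gambling terms, say that the least volume from $x$ to $\{0,1\}$ is the Takagi function of $x$. With more points, something new happens.

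**Example I.1.** Start with one dollar and aim for the uniform distribution on $\{0.5,\,0.7,\,1.2,\,1.6\}$. The obvious system bets $0.4$, and then $0.2$ after a win or $0.1$ after a loss. Its volume is $0.55$. It is better to bet $0.05$, and then $0.55$ after a win or $0.25$ after a loss, for a volume of $0.45$. The small first bet decides which large bet will be placed.

In this paper we show that such decisions can carry any polynomial-space computation. Approximating the least even-money volume between finitely supported distributions is PSPACE-complete when the data and the tolerance are written in binary (Theorems III.1 and IV.3). Unless P = PSPACE, no general formula for it can be evaluated in polynomial time. The same construction rules out an efficient replacement for the Lorenz criterion in subfair red-and-black (Corollary III.2). We make no hardness claim for the casino with all odds, and in the subfair case we prove hardness only.

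Sequential decisions against chance have been known to be PSPACE-hard since Papadimitriou [4]. The closest results we know are those of Haase and Kiefer [5] for decision processes with one accumulated cost. There the hard instance is built into a control graph and its permitted actions. In solvency games [6], too, the list of bets is part of the input. Here the casino is fixed, every real stake up to the gambler's wealth is permitted, and only the target varies. The main work is to exclude all the systems that the reduction did not intend. We do this with excessive functions, following Dubins and Savage [7]. We also borrow the use of digits to enforce equations from subset-sum reductions [8], and the conjugate-pair construction from optimal transport [9].

## II. Excessive Functions

### A. Definition

Fix a rational $p\in(0,1/2]$ and put $q=1-p$. The tosses $\zeta_1,\zeta_2,\dots$ are independent, equal to $+1$ with probability $p$ and $-1$ otherwise. The gambler has initial wealth $X_0$ and private randomness $\theta$ (the "air gambles" of [1]), jointly independent of the tosses. A *system* chooses stakes $0\le h_t\le X_{t-1}$ as functions of $X_0,\theta,\zeta_1,\dots,\zeta_{t-1}$, and
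$$X_t=X_{t-1}+\zeta_th_t .$$
This nonnegative supermartingale has a limit $X_\infty$. The system *reaches* $\nu$ from $\mu$ if $X_0\sim\mu$ and $X_\infty\sim\nu$. Its *volume* is $\mathbf E\sum_t h_t$.

For $p=1/2$, let $V(\mu,\nu)$ be the infimum of the volume over systems reaching $\nu$ from $\mu$. Betting on the other side of a fair coin only relabels its faces, so we use this freedom without comment.

We treat the fair and subfair casinos together by setting
$$\tau=\tfrac12\ \text{ if } p=\tfrac12,\qquad \tau=0\ \text{ if } p<\tfrac12 .$$
A Lipschitz function $U:\mathbb R\to\mathbb R$ is *excessive* if, for all $x\in\mathbb R$ and $h\ge0$,
$$\Delta_hU(x):=pU(x+h)+qU(x-h)-U(x)-\tau h\le0 .$$
Let $\pi(x)=2p$ for $x\ge0$ and $\pi(x)=2q$ for $x<0$. Define
$$u(x)=\frac{x+\tau|x|}{\pi(x)},\qquad SU(x)=\pi(x)U(x)-\tau|x| .$$
Throughout Sections II and III, implied constants depend only on $p$.

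### B. Properties

1. We have $u(x)=\max(u_-x,u_+x)$, with slopes $\frac12\le u_-<1<u_+\le\frac1p$. Hence $u(x)\ge x+c|x|$ for a constant $c>0$. Also $pu(h)+qu(-h)=\tau h$ for $h\ge0$.

2. For $h>|x|$,
$$\Delta_hU(x)=\tfrac12\big[SU(x+h)+SU(x-h)\big]-U(x).\tag{1}$$
Since $Su(x)=x\le u(x)$, and $u$ is linear and increasing on each half-line, $u$ is excessive.

3. If $U$ is excessive, so is $t\mapsto 2U((t+a)/2)-s$ for any $a,s$. A finite-valued infimum of excessive functions with a common Lipschitz constant is excessive.

4. Suppose $U$ is excessive and $U-u$ is bounded. A system with constant $X_0$ and winnings $Y=X_\infty-X_0$ satisfies
$$\mathbf E\,U(Y)\le U(0)+\tau\cdot\text{volume},\tag{2}$$
where the last term is absent if $\tau=0$. To see this, sum the one-step inequalities for $U(X_t-X_0)$ and apply Fatou's lemma. It applies because $U$ is bounded below on $[-X_0,\infty)$.

5. If $p<1/2$, every excessive function is nondecreasing. Indeed, letting $h\to0$ gives $(p-q)U'\le0$ almost everywhere.

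### C. Extension

The next lemma prescribes lower bounds for an excessive function near distant points $\pm H,\pm2H,\dots$. Only one kind of bet can obstruct this: a single bet from near the origin to two opposite prescribed points.

**Lemma II.1.** *There is a constant $\Lambda=\Lambda(p)$ with the following property. Let $U$ be excessive with $|U-u|\le R$, where $R>0$, and let $H\ge\Lambda R$. Let $I$ be a nonempty finite set of positive integers. For each $i\in I\cup(-I)$, let $A_i$ be a nonempty finite set of pairs $(y,g)$ with $|y-iH|\le R$ and $|g-u(iH)|\le R$. Suppose that*
$$pg+qg'-\tau\,\frac{y-y'}2\le U\Big(\frac{y+y'}2\Big)\tag{3}$$
*whenever $i\in I$, $(y,g)\in A_i$ and $(y',g')\in A_{-i}$. Then there is an excessive $\tilde U$ with $|\tilde U-u|\le H$, with $\tilde U=U$ on $[-R,R]$, and with $\tilde U(y)\ge g$ for all the given pairs.*

*Proof.* We build a background function with a peak at every multiple of $H$, and then cut each peak down to the required shape. The construction uses an integer $J=O(1)$ and a radius $\rho=O(R)$, both fixed below. The constant $\Lambda$ is chosen last.

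**Background.** Put $\beta=1/p$ and $r_j=2^j\beta\rho$. Define
$$d_0(t)=\max(\tfrac34t,-\beta t),\qquad d(x)=\min_{i\in\mathbb Z}d_0(x-iH),\qquad P=\frac1J\sum_{j=1}^J\min(d,r_j).$$
We require $H\ge4r_J$. Then the peaks of $d$, whose height is at least $H/2$, exceed every $r_j$.

The function $P$ is nonnegative and subadditive, and its slope is at most $3/4$. On the *core* $C_i=[iH-\rho,\,iH+\rho]$ it equals $d_0(x-iH)$. Outside all cores it is at least $3\rho/4$.

We claim that
$$P(x)-\tfrac12\big[P(x+h)+P(x-h)\big]\le 4\beta h/J.\tag{4}$$
The corresponding difference for $\min(d,r_j)$ is at most $\min(r_j,\beta h)$. It is nonpositive if $|d(x)-r_j|>\beta h$, because $\min(d,r_j)$ is then convex on $[x-h,x+h]$. The terms with $r_j\le\beta h$ sum to at most $2\beta h$. At most two of the remaining $r_j$ lie within $\beta h$ of $d(x)$. This proves (4).

Let $\Theta(x)=x-P(x)$ and $B=u-P/\pi$, so that $SB=\Theta$. The function $B$ is Lipschitz and $B(0)=0$. The function $\Theta$ is superadditive and has slope at least $1/4$. For $h\le|x|$, (4) gives
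$$\pi(x)\,\Delta_hB(x)\le\Big(\frac{4\beta}J-\frac{q-p}4-\tau\Big)h .$$
Fix $J$ so that the coefficient is negative. Then $\Delta_hB(x)\le-c_0h$ for a constant $c_0>0$. For $h>|x|$, (1) and superadditivity give
$$\Delta_hB(x)\le\tfrac12\Theta(2x)-B(x)=\Delta_{|x|}B(x).$$
In all cases, therefore,
$$\Delta_hB(x)\le-c_0\min(h,|x|).\tag{5}$$

**Local pieces.** Represent $(y,g)\in A_i$ by
$$a=y-iH,\qquad s=\pi(y)g-\tau|y|-iH .$$
Then $|a|\le R$ and $|s|\le3R$, and (3) reads $s+s'\le2U((a+a')/2)$. For $i\in I$ define
$$W_i(t)=\min_{(a',s')\text{ from }A_{-i}}\Big[2U\Big(\frac{t+a'}2\Big)-s'\Big],\qquad W_{-i}(t')=\inf_{t\in\mathbb R}\Big[2U\Big(\frac{t+t'}2\Big)-W_i(t)\Big].$$
Since $|U-u|\le R$, we have
$$W_i(t)=u(t)+O(R),\qquad W_{-i}(t)=\min(u_-t,u_+t)+O(R).$$
Both functions are excessive by Property 3. By construction $W_i(a)\ge s$ and $W_{-i}(a')\ge s'$ for the given pairs, and
$$W_i(t)+W_{-i}(t')\le2U\big((t+t')/2\big)\quad\text{for all }t,t'.\tag{6}$$
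For positive $i\notin I$, reuse the functions $W_{\pm i}$ of some fixed member of $I$.

On $C_0$ put $U_0=U$. On $C_i$ with $i\ne0$, put
$$U_i(y)=\frac{iH+W_i(y-iH)+\tau|y|}{\pi(y)} .$$
If $p=1/2$, this is a translate of $W_i$ plus an affine function. If $p<1/2$, it is a positive multiple of a translate plus a constant. In either case $\Delta_hU_i(x)\le0$ whenever $x\pm h\in C_i$. Also $U_i(y)\ge g$ for $(y,g)\in A_i$.

Write $y=iH+t$ with $|t|\le\rho$. The difference $U_i(y)-B(y)$ equals $(W_i(t)-t+d_0(t))/\pi(y)$ if $i\neq0$, and $U(t)-u(t)+d_0(t)/\pi(t)$ if $i=0$. By Property 1 there is a constant $K\ge1$, independent of $\rho$, such that
$$\tfrac18|t|-KR\le U_i(y)-B(y)\le K(R+|t|).\tag{7}$$

**Gluing.** Put $w=24KR$ and $\rho=(2+1/c_0)w$. Define
$$\tilde U=\min(B+2KR,\;U_i)\ \text{ on } C_i,\qquad \tilde U=B+2KR\ \text{ outside the cores}.$$
By (7), $\tilde U=U_i$ when $|t|\le R$, and $\tilde U=B+2KR$ when $|t|\ge w$. Everywhere,
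$$0\le B+2KR-\tilde U\le w .$$
Thus $\tilde U$ is Lipschitz, equals $U$ on $[-R,R]$, and meets the prescribed lower bounds. Moreover $|\tilde U-u|=O(R)$, which is at most $H$ when $\Lambda$ is large.

It remains to check that $\Delta_h\tilde U(x)\le0$. If $\tilde U(x)=B(x)+2KR$, this follows from (5). Otherwise $\tilde U(x)=U_i(x)$ and $|x-iH|<w$ for some $i$. If both points $x\pm h$ lie in $C_i$, it follows from the inequality for $U_i$. So assume that one does not, which forces $h>\rho-w$.

If $i\ne0$, then also $|x|>\rho-w$. By (5),
$$\Delta_h\tilde U(x)\le w-c_0(\rho-w)\le0 .$$

If $i=0$, then $h>|x|$. By (1) we need
$$S\tilde U(x+h)+S\tilde U(x-h)\le2U(x).$$
Suppose first that both points lie in cores. Since $2\rho+2w<H$, these are opposite cores $C_j$ and $C_{-j}$ with $j>0$, and (6) gives the inequality. Suppose instead that one point lies outside all cores. Since $S\tilde U(y)\le y-P(y)+4KR$ everywhere, the left side is at most
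$$2x-\tfrac34\rho+8KR\le2x-2R\le2U(x).\qquad\blacksquare$$

## III. Hard Targets

### A. Encoding a formula

Deciding the truth of
$$\exists\xi_1\,\forall\xi_2\cdots\exists\xi_{2n-1}\,\forall\xi_{2n}\ \Psi(\xi)$$
is PSPACE-complete when $\Psi$ is a conjunction of clauses with three literals each [10]. We write true as $+1$ and false as $-1$. By padding, we may assume that $\xi_1$ does not occur in $\Psi$.

**Theorem III.1.** *Fix a rational $p\in(0,1/2]$. From such a formula one can compute in polynomial time a finitely supported rational distribution $\nu$ on $[0,3]$, and rationals $b$ and $\varepsilon>0$, with the following properties. If $p=1/2$, then $\nu$ has mean one.*

1. *If the formula is true, some system reaches $\nu$ from one dollar with volume $b$.*
2. *If it is false and $p=1/2$, then $V(\delta_1,\nu)\ge b+\varepsilon$.*
3. *If it is false and $p<1/2$, no system starting from one dollar reaches $\nu$, or any distribution stochastically larger than $\nu$.*

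*Proof.* The intended system has two phases. In the first, the gambler plays the quantifier game against the coin. This can end at exponentially many positions. The second phase collapses the successful positions onto a short list.

We work with winnings, starting at $0$, and normalize at the end. Let $Q=C4^n$, where $C=C(p)$ is a sufficiently large integer.

**First phase.** A *history* is a string $\sigma\in\{\pm1\}^{2n}$. Odd coordinates are chosen by the gambler, and $\sigma_{2k}$ is the $k$th toss. A history encodes the assignment
$$\xi_j=\sigma_1\sigma_j\ \ (j\text{ odd}),\qquad \xi_j=\sigma_j\ \ (j\text{ even}).$$
The mask $\sigma_1$ will make the statistics of play independent of how the formula is satisfied. The $k$th stake is
$$h_k=i_kQ^k,\qquad i_k=4^k+\sum_{j<2k}2^j\sigma_j .$$
The integer $i_k$ lies in $[2,\,2\cdot4^k]$ and determines $\sigma_1,\dots,\sigma_{2k-1}$. Put
$$x_k=\sum_{l\le k}\sigma_{2l}h_l,\qquad v_k=\sum_{l\le k}u(\sigma_{2l})h_l .$$
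Both are $O(4^nQ^k)$.

**Records.** A *record* $\omega=(\omega_1,\dots,\omega_N)$ consists of the following blocks, each of which may be filled in arbitrarily:

- a sign $\sigma_j$ for each $j\le 2n$;
- a pair of signs $(\alpha_{jk},\alpha'_{jk})$ for each $j<2k\le2n$;
- two single-sign blocks $e$ and $e'$ for each clause.

Call a function of $\omega$ *additive* if it is a sum of functions of single blocks. The functions
$$x(\omega)=\sum_kQ^k\Big(4^k\sigma_{2k}+\sum_{j<2k}2^j\alpha_{jk}\alpha'_{jk}\Big),$$
$$v(\omega)=\sum_kQ^k\Big(4^ku(\sigma_{2k})+\sum_{j<2k}2^j\alpha_{jk}\,u(\alpha'_{jk})\Big)$$
are additive and $O(4^nQ^n)$.

We also define additive *checks* $\chi_1,\dots,\chi_M$. For each pair block we take $\alpha_{jk}-\sigma_j$ and $\alpha'_{jk}-\sigma_{2k}$. For each clause, with literals $\lambda_1,\lambda_2,\lambda_3$, we take
$$\sigma_1\lambda_1+\sigma_1\lambda_2+\sigma_1\lambda_3-\sigma_1-e-e'.$$
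In this expression $\sigma_1\xi_j$ is written as $\sigma_j$ when $j$ is odd, and as $\alpha_{1k}\alpha'_{1k}$ when $j=2k$.

A record is *valid* if every check vanishes. In that case $x=x_n(\sigma)$ and $v=v_n(\sigma)$. Also $|\lambda_1+\lambda_2+\lambda_3-1|\le2$ for every clause, so $\sigma$ encodes a satisfying assignment. Put
$$\chi=\sum_{r=1}^MQ^{n+r}\chi_r,\qquad z_0=x+\chi,\qquad f_0=v+\chi .$$
The checks are integers of absolute value at most $6$, so an invalid record has $|\chi|\ge Q^{n+1}$.

Give each block a *reference law*. The sign $\sigma_j$ has the law of a toss when $j$ is even. All other single signs are uniform. The pair $(\alpha_{jk},\alpha'_{jk})$ has the product of the laws of $\sigma_j$ and $\sigma_{2k}$. The expectation of an additive function depends only on the laws of the separate blocks. Under the reference laws,
$$\mathbf E\chi=0,\qquad \mathbf Ef_0=\tau\sum_k\mathbf Eh_k,\tag{8}$$
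where we used $\mathbf Eu(\sigma_{2k})=\tau$. If $p=1/2$, then also $\mathbf Ez_0=0$.

**Second phase.** Let $G_j=Q^{n+M+j}$ for $0\le j\le N$. Step $j$ removes block $j$ from the record.

Given an additive function $F$ of $\omega_j,\dots,\omega_N$, let $F'$ be $F$ with $\omega_{j+1},\dots,\omega_N$ frozen at fixed default values, and let $F''=F-F'$. Then $F'$ depends only on $\omega_j$, and $F''$ is additive in the later blocks. Both are bounded by $2\max|F|$. For $j=1,\dots,N$, define
$$y_j=-G_j+2z'_{j-1},\qquad z_j=G_j+2z''_{j-1},\qquad b_j=\frac{z_j-y_j}2,$$
$$F_j=f_{j-1}+\tau(b_j-G_j),\qquad g_j=u(-G_j)+\frac{F_j'}q,\qquad f_j=u(G_j)+\frac{F_j''}p .$$
Thus $(y_j,g_j)$ depends only on $\omega_j$, and $(z_j,f_j)$ depends only on the later blocks. In particular $(z_N,f_N)$ is constant. By construction,
$$\frac{z_j+y_j}2=z_{j-1},\qquad pf_j+qg_j-\tau b_j=f_{j-1}.\tag{9}$$

Initially $|z_0|,|f_0|\le13G_0$. If $|z_{j-1}|$ and $|f_{j-1}|$ are at most $(13+1/p)G_{j-1}$, then
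$$|y_j+G_j|,\ \ |z_j-G_j|,\ \ |g_j-u(-G_j)|,\ \ |f_j-u(G_j)|\ =\ O(G_{j-1}).\tag{10}$$
For large $C$ this gives $|z_j|,|f_j|\le(1+1/p)G_j$. So (10) holds for all $j$ with one implied constant, and $b_j>0$.

**The target.** Define a random pair $(Y,\Gamma)$ as follows. With probability $p^{j-1}q$, for $1\le j\le N$, it equals $(y_j,g_j)$ evaluated at a block drawn from its reference law. With probability $p^N$ it equals $(z_N,f_N)$. Put
$$b^*=\sum_{k=1}^n\mathbf Eh_k+\sum_{j=1}^Np^{j-1}\mathbf Eb_j .$$
Multiply the second identity of (9) by $p^{j-1}$, sum over $j$, and use (8). The result is
$$\mathbf E\,\Gamma=\tau b^*.\tag{11}$$
When $p=1/2$, the first identity similarly gives $\mathbf EY=0$.

Let $D=-\min Y$. Take $\nu$ to be the law of $1+Y/D$, and put $b=b^*/D$ and $\varepsilon=2^{1-n}/D$. By (10), $D\ge G_N/2$ and $\max Y=z_N=G_N$. Hence $\nu$ is supported on $[0,3]$, and it has at most $4N+1$ atoms. All numbers have polynomially many bits, and additive functions can be stored block by block. So the construction takes polynomial time.

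From now on we count money in units of $1/D$ dollars, so that the gambler starts with $D$.

**Achievability.** Suppose the formula is true. The gambler draws $\sigma_1$ privately and uniformly. He chooses the existential variables by a fixed winning rule, sets $\sigma_j=\sigma_1\xi_j$ for odd $j>1$, and stakes $h_1,\dots,h_n$.

He then fills in a valid record. The pair blocks copy the history. For each clause he takes $(e,e')$ to be $\sigma_1$ times a pair of signs, determined by $\xi$, whose sum is $\lambda_1+\lambda_2+\lambda_3-1$.

The assignment $\xi$ depends only on the tosses, so it is independent of $\sigma_1$. Hence the odd coordinates and the clause signs are uniform. Each toss is independent of the earlier coordinates. Every block therefore has its reference law.

His winnings are now $z_0(\omega)$. He stakes $b_1,b_2,\dots,b_N$ in turn and stops at the first loss. By (9), step $j$ takes him from $z_{j-1}$ to $z_j$ or $y_j$. His final winnings have the law of $Y$, and his volume is $b^*$. No position lies below $-D$, so all stakes are affordable.

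**Converse.** For a partial history of even length, let $\gamma(\sigma_1,\dots,\sigma_{2k})$ be the least probability that $\Psi$ ends up false when the gambler chooses the remaining odd coordinates. Let $\gamma_0$ be its value at the empty history. If the formula is false, every deterministic rule fails on some sequence of tosses, so $\gamma_0\ge p^n$.

We will construct an excessive $U$, with $U-u$ bounded, such that
$$U(0)=-\gamma_0,\qquad U(Y)\ge\Gamma .\tag{12}$$

First we construct excessive functions $U^{(k)}$, for $0\le k\le n$, with $U^{(k)}(0)=-\gamma_0$, with $|U^{(k)}-u|\le Q^k$, and with
$$U^{(k)}(x_k)\ge v_k-\gamma(\sigma_1,\dots,\sigma_{2k})\quad\text{for every history.}\tag{13}$$
Start with $U^{(0)}=u-\gamma_0$. Given $U^{(k-1)}$, let $I$ be the set of values of $i_k$. For the value $i$ belonging to $\sigma_1,\dots,\sigma_{2k-1}$, let $A_{\pm i}$ consist of the single pair
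$$\big(x_{k-1}\pm iQ^k,\ \ v_{k-1}+u(\pm iQ^k)-\gamma_\pm\big),\qquad\gamma_\pm=\gamma(\sigma_1,\dots,\sigma_{2k-1},\pm1).$$
The left side of (3) is
$$v_{k-1}-p\gamma_+-q\gamma_-\le v_{k-1}-\gamma(\sigma_1,\dots,\sigma_{2k-2})\le U^{(k-1)}(x_{k-1}).$$
Lemma II.1 applies with $R=O(4^nQ^{k-1})$ and $H=Q^k$, and yields $U^{(k)}$.

Next we claim that
$$U^{(n)}(z_0)\ge f_0\quad\text{for every record.}$$
For a valid record this is (13), since $\chi=0$ and $\gamma(\sigma)=0$. For an invalid record we have $|z_0|\ge Q^{n+1}/2$. Property 1 then gives, for large $C$,
$$U^{(n)}(z_0)\ge x+\chi+\tfrac c2Q^{n+1}-Q^n\ge v+\chi=f_0 .$$

Finally, we apply the lemma $N$ more times, starting from $U=U^{(n)}$. Before step $j$ we have $|U-u|\le G_{j-1}$ and $U(z_{j-1})\ge f_{j-1}$ for all records. Take $I=\{1\}$ and $H=G_j$. Let $A_1$ be the set of values of $(z_j,f_j)$, and $A_{-1}$ the set of values of $(y_j,g_j)$.

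These pairs depend on disjoint blocks, so any member of $A_1$ and any member of $A_{-1}$ come from a common record. Thus (9) gives (3). By (10) we may take $R=O(G_{j-1})$, large enough that $[-R,R]$ contains every earlier $y_l$. The new function satisfies $U(z_j)\ge f_j$ and $U(y_j)\ge g_j$, and it keeps its values at $0$ and at the earlier $y_l$. After step $N$ we have (12).

Now take any system whose winnings have the law of $Y$. Combining (2), (11) and (12),
$$\tau b^*\le\mathbf E\,U(Y)\le-\gamma_0+\tau\cdot\text{volume}.$$
Suppose the formula is false. If $p=1/2$, the volume is at least $b^*+2^{1-n}$. If $p<1/2$, the inequality reads $0\le-p^n$, which is impossible. In that case $U$ is nondecreasing by Property 5, so stochastically larger winnings are impossible too. $\blacksquare$

### B. The house edge

**Corollary III.2.** *Fix a rational $p\in(0,1/2)$. For a gambler starting with one dollar, the following problems are PSPACE-hard, with all numbers written in binary.*

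1. *Decide whether a given finitely supported rational distribution can be reached.*
2. *Given a nondecreasing rational step function $\psi$ with finitely many steps and a tolerance $\varepsilon>0$, approximate $\sup\mathbf E\,\psi(X_\infty)$ to within $\varepsilon$.*

*Proof.* The first assertion is contained in Theorem III.1. For the second, use the units of its proof. For winnings $y\ge-D$, let $\psi(y)$ be the largest $g$ among the possible values $(y',g)$ of $(Y,\Gamma)$ with $y'\le y$. This function is computable in polynomial time.

We have $\psi(Y)\ge\Gamma$. Also $\psi\le U$, by (12) and the monotonicity of $U$. The supremum is therefore at least $\mathbf E\,\Gamma=0$ if the formula is true. By (2), it is at most $-p^n$ if the formula is false. $\blacksquare$

When $\psi$ has a single step, bold play is optimal [7].

## IV. Computing the Optimal Efficiency

In this section $p=1/2$. The distributions $\mu$ and $\nu$ have rational data and at most $m$ atoms each, all in $[0,\ell]$. We assume that some joint law of $X\sim\mu$ and $Y\sim\nu$ has $\mathbf E[Y|X]=X$. By [1], this is the Lorenz condition.

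A system may go on for ever and use arbitrary real stakes. We show that, up to a small error, only its last few bets need to be optimized.

### A. Small bets first

Put $\varphi(\delta)=\sum_{j\ge1}\min(\delta,\ell2^{-j})$. Then $\varphi(\ell2^{-k})=(k+1)\ell2^{-k}$.

**Lemma IV.1.** *Suppose a gambler with wealth $X$ wants wealth $Z$, taking finitely many values in $[0,\ell]$. Suppose the conditional law of $Z$ given his information is prescribed and has mean $X$. Then he can obtain $Z$, in almost surely finitely many bets, with volume at most $\varphi(\mathbf E|Z-X|)$.*

*Proof.* Read the coming tosses as the binary digits of a uniform variable, a win being the digit $1$. Obtain $Z$ by applying the conditional quantile function $F^{-1}$ to this variable. At toss $j$, stake $\mathbf E[Z\zeta_j\mid\text{past}]$, which is nonnegative. The wealth is then always the conditional mean of $Z$. Betting ends once the current dyadic interval contains no jump of $F^{-1}$ in its interior.

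The $j$th stake has mean $\mathbf E[(Z-X)\zeta_j]\le\mathbf E|Z-X|$. Given the initial information, its mean is also at most
$$\int_0^{1-2^{-j}}\big[F^{-1}(t+2^{-j})-F^{-1}(t)\big]\,dt\le\ell2^{-j}.\qquad\blacksquare$$

We call this system *sorted play*. In particular, $V(\mu,\nu)\le\ell$.

A *tree* of depth $T$ is a complete binary tree whose $2^T$ leaves carry labels in $[0,\ell]$. The value of a node is the average of the labels below it. The stake at a node is half the absolute difference of its children's values. A tree thus describes a system with $T$ tosses.

**Lemma IV.2.** *The labels of any tree can be rearranged, without increasing its volume, so that every stake made with $j$ tosses remaining (the current one included) is at most $\ell2^{-j}$.*

*Proof.* Choose an arrangement of least volume. Among these, minimize the mean stake at the first toss, then at the second, and so on.

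Consider a node with value $x$ and stake $h$, whose children have stakes $a$ and $a'$. Its four grandchild subtrees have values $x+h\pm a$ and $x-h\pm a'$. Regroup them by pairing $x+h+a$ with $x-h-a'$, and $x+h-a$ with $x-h+a'$.

Write $\bar a=(a+a')/2$. The stake at the node becomes $|a-a'|/2$. The children's stakes become $h+\bar a$ and $|h-\bar a|$, with average $\max(h,\bar a)$. No other stake changes.

If $|a-a'|/2<h$, these two tosses now cost at most
$$\min(h,\bar a)+\max(h,\bar a)=h+\bar a,$$
which was their old cost, and the earlier stake has strictly decreased. This contradicts our choice. Hence $h\le\frac12\max(a,a')$ at every such node. The last stakes are at most $\ell/2$, and the bound follows by induction. $\blacksquare$

### B. Polynomial space

A *bag* $\mathbf n$ is a multiset of $2^k$ atoms of $\nu$, stored as a vector of counts. Let $Z(\mathbf n)$ be its average, and let $\operatorname{cost}(\mathbf n)$ be the least volume of a tree with these labels.

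Let $V_k$ be the minimum of $\mathbf E\operatorname{cost}(\mathbf n)$ over joint laws of $(X,\mathbf n)$ such that

- $X\sim\mu$, and a uniformly chosen element of $\mathbf n$ has law $\nu$;
- $\mathbf E[Z(\mathbf n)\mid X]=X$, and $\mathbf E|Z(\mathbf n)-X|\le\ell2^{-k}$.

**Theorem IV.3.** *For every $k\ge1$,*
$$V_k\le V(\mu,\nu)\le V_k+(k+1)\ell2^{-k}.\tag{14}$$
*Given $\mu$, $\nu$, $b$ and $\varepsilon>0$ in binary, the problem of distinguishing $V(\mu,\nu)\le b$ from $V(\mu,\nu)\ge b+\varepsilon$ is PSPACE-complete.*

*Proof.*

**Achievability.** Given a feasible joint law, use sorted play to pass from $X$ to $Z(\mathbf n)$. Then draw $\mathbf n$ privately from its conditional law, and play its best tree. Lemma IV.1 gives the upper bound in (14).

**Converse.** Take any system of finite volume $v$ that reaches $\nu$ from $\mu$, and write $Y=X_\infty$. Finite volume gives $X_t\to Y$ in $L^1$, so $X_t$ is the conditional mean of $Y$ at time $t$.

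Fix $t$, and replace everything after toss $t$ by sorted play toward the conditional law of $Y$. The new system reaches $\nu$ with volume at most
$$v'=v+\varphi(\mathbf E|Y-X_t|).$$
Call its final wealth $Y$ again.

For $T>\max(t,k)$, define $Y_T$ by replacing the uniform variable of sorted play with the midpoint of its dyadic interval after toss $T$. Then
$$\mathbf P(Y_T\ne Y)\le\eta:=m2^{t-T}.$$
Given $(X_0,\theta)$, the variable $Y_T$ labels a tree of depth $T$ with atoms of $\nu$. Its root value is within $\ell\eta$ of $X_0$. Its $j$th stake is $|\mathbf E[Y_T\zeta_j\mid\text{past}]|$, so its expected volume is at most $v'+T\ell\eta$.

Rearrange this tree by Lemma IV.2. Let $\mathbf n$ be the bag below a uniformly chosen node $k$ levels above the leaves. Then
$$\mathbf E\operatorname{cost}(\mathbf n)\le v'+T\ell\eta .$$
Given $(X_0,\theta)$, the mean of $Z(\mathbf n)$ is the root value, and $Z(\mathbf n)$ differs from it by at most $\sum_{j>k}\ell2^{-j}=\ell2^{-k}$. A uniformly chosen element of $\mathbf n$ has the law of $Y_T$.

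So $(X_0,\mathbf n)$ meets the constraints up to errors that vanish as $T\to\infty$. These laws live on a fixed finite set. A limit point is feasible and has cost at most $v'$. Letting $t\to\infty$ gives $V_k\le v$.

**Complexity.** Choose $k$, of polynomial magnitude, with $(k+1)\ell2^{-k}<\varepsilon$. By (14) it suffices to decide whether $V_k\le b$. A single label has cost zero, and
$$\operatorname{cost}(\mathbf n)=\min\ \tfrac12\Big(|Z(\mathbf a)-Z(\mathbf a')|+\operatorname{cost}(\mathbf a)+\operatorname{cost}(\mathbf a')\Big),$$
where the minimum is over splittings of $\mathbf n$ into halves $\mathbf a$ and $\mathbf a'$. This recursion has depth $k$ and runs in polynomial space.

The linear program defining $V_k$ has at most $3m+1$ constraints besides nonnegativity. It therefore has an optimal solution supported on at most $3m+1$ pairs $(x,\mathbf n)$. We enumerate all such supports and solve the small program on each, reusing the same space. Hardness is Theorem III.1. $\blacksquare$

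### C. Low precision

The gap in Theorem III.1 is exponentially small. The next result shows that, unless P = PSPACE, it cannot be made inverse polynomial.

**Theorem IV.4.** *If the initial wealth is constant, $V(\mu,\nu)$ can be approximated to within $\varepsilon$ in time polynomial in the input size and $\ell/\varepsilon$.*

*Proof.* Write $V(\nu)$ and $V_k(\nu)$ for the values when the gambler starts at the mean of $\nu$. Put $\delta=\ell2^{-k}$, and obtain $\nu'$ by rounding each atom of $\nu$ down to a multiple of $\delta$.

Round the labels in an optimal solution for $V_k(\nu)$. Every node value and every stake changes by at most $\delta$. The new root value $Z'$ satisfies $\mathbf E|Z'-\mathbf EZ'|\le3\delta$. By Lemma IV.1 and (14),
$$V(\nu')\le V(\nu)+k\delta+\varphi(3\delta).$$
The same bound holds with $\nu$ and $\nu'$ exchanged: start from an optimal solution for $V_k(\nu')$, and replace each rounded label by a sample from $\nu$ conditioned on that rounding. Hence $V_k(\nu')$ is within $O(k\delta)$ of $V(\nu)$.

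In a depth-$k$ tree for $\nu'$, all values and stakes are multiples of $\ell4^{-k}$. Take as variables the probabilities of holding $x$ and staking $h$ at toss $j$. Conservation of probability, the terminal law, and the constraint on the root value are all linear in these variables. Every solution defines a randomized system, and so a mixture of trees. Thus $V_k(\nu')$ is the value of a linear program with $O(k16^k)$ variables. Take the least $k$ for which the error bound $O(k\delta)$ is below $\varepsilon$. $\blacksquare$

## References

[1] P. Cuff, T. Cover, G. Kumar and L. Zhao. "A Lattice of Gambles." *IEEE International Symposium on Information Theory*, 2011. arXiv:1208.4414.

[2] A. Házy and Zs. Páles. "On Approximately Midconvex Functions." *Bulletin of the London Mathematical Society*, Vol. 36, 2004.

[3] Z. Boros. "An Inequality for the Takagi Function." *Mathematical Inequalities & Applications*, Vol. 11, 2008.

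[4] C. H. Papadimitriou. "Games Against Nature." *Journal of Computer and System Sciences*, Vol. 31, 1985.

[5] C. Haase and S. Kiefer. "The Odds of Staying on Budget." arXiv:1409.8228, 2014.

[6] Q. Guilmant, F. Luca, R. Mayr, J. Ouaknine and J. Worrell. "On Periodic and Aperiodic Optimal Strategies in Solvency Games." arXiv:2609.19438, 2026.

[7] L. E. Dubins and L. J. Savage. *Inequalities for Stochastic Processes: How to Gamble If You Must.* Dover, 1976.

[8] R. M. Karp. "Reducibility Among Combinatorial Problems." In *Complexity of Computer Computations*, Plenum, 1972.

[9] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

[10] L. J. Stockmeyer and A. R. Meyer. "Word Problems Requiring Exponential Time." *ACM Symposium on Theory of Computing*, 1973.
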